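# The Exact Moment Cost of Order and Location for Conditional U-Statistics of Functional Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stute's conditional $U$-statistic of order $m$ is built from $m$ Nadaraya–Watson weights. We ask whether it inherits the pointwise consistency of the Nadaraya–Watson estimator when the covariate is functional. For mixing random fields observed at random sites, we show that it does not, and we determine the loss. If the estimator of order one is consistent for all responses with a $p$-th moment, then the estimator of order $m$ is consistent under an $L^p\log^{m-1}L$ moment. No weaker moment suffices, even in $L^2[0,1]$ and with a single bandwidth. Letting the regression function vary with the location costs nothing for $p>1$. For $p=1$, the sharp exponent becomes $\max(m-1,1)$ in Hilbert spaces and $m$ in $C[0,1]$. Moreover, for every $k$ there is a covariate law for which a $p$-th moment suffices exactly up to order $k$. The proofs use Sidon sets, a Gaussian transference and expander graphs.

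**Keywords:** conditional $U$-statistics; functional data; random fields; stochastic sampling design; differentiation of integrals; maximal inequalities

**MSC:** 62G08; 62G20; 62R10; 28A15; 42B25

## 1. Introduction

Conditional $U$-statistics were introduced by Stute [1] to estimate
$$\mathbb E\big(\varphi(Y_1,\dots,Y_m)\mid X_1=x_1,\dots,X_m=x_m\big).$$
Building on work of Kurisu [2], Bouzebda and Soukarieh [3] adapted them to functional random fields observed at random sites. Their estimator smooths over $m$ covariates and $m$ locations with one bandwidth, and their results assume a Lipschitz regression function.

Without smoothness, pointwise consistency depends on the differentiation of integrals. In finite dimension, Besicovitch's theorem applies to every covariate law $\mu$, and equally to $\mu^m$. This underlies the distribution-free theory of kernel regression [4]; see [5] for conditional $U$-statistics. In Hilbert space the differentiation theorem can fail [6], although it holds for some Gaussian measures [7,8]. Functional regression is therefore studied under differentiation hypotheses on $\mu$ [9–11]. Recent work concerns unbounded responses for nearest neighbor rules [12] and kernel regression on products of metric spaces [13].

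The estimator of [3] suggests a question that does not seem to have been considered. *Suppose that $\mu$ is good enough for the Nadaraya–Watson estimator. Is it good enough for the estimator of order $m$, and does the location variable matter?*

Assume that $\mu$ differentiates $L^p$. We find the smallest $\kappa\ge0$ for which $\mathbb E|\varphi|^p\log^\kappa(e+|\varphi|)<\infty$ always guarantees consistency at almost every point.

| Conditional law of the response | $p=1$ | $1<p<\infty$ |
|---|---|---|
| The same at all locations | $m-1$ | $m-1$ |
| Varies with location, covariate in a Hilbert space | $\max(m-1,1)$ | $m-1$ |
| Varies with location, covariate in a metric space | $m$ | $m-1$ |

Thus, for $m\ge2$ and $p=1$, the location is free when curves are compared in the $L^2$ norm, and it can cost a logarithm in the uniform norm. We also show that consistency up to any given order does not imply consistency at the next order.

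The closest classical results concern rectangles in $\mathbb R^m$, which differentiate $L\log^{m-1}L$ and no larger Orlicz class [14,15]. There, the loss comes from independent side lengths, and it disappears for cubes and for $p>1$. Here, it occurs with equal radii and for every $p$. Except in the Hilbertian case, our upper bounds combine the iteration of [14] with Nikishin's principle [16]. The main new points are the Hilbertian bound and the lower bounds.

Several other ideas are borrowed. The Hilbertian bound uses the modified maximal operator of [17] and a transference in the spirit of [18]. Star-shaped spaces separating weak and strong type appear in work of Kosz [19]. Our estimate on expanders is modeled on the argument of Naor and Tao for trees [20]. Our gluing of weak type inequalities is close to ([21], Proposition 3.3).

Section 2 describes the framework. Section 3 gives the sufficient conditions, and Section 4 shows that they are sharp. Section 5 lists what remains open. The proofs are in Section 6, and auxiliary results are in Appendix A.

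## 2. The Functional Framework

### 2.1. Notation

We write $\|\cdot\|$ for the maximum norm on Euclidean space and $|A|$ for Lebesgue measure or cardinality. Balls are closed. Positive constants $c,C$ may change from line to line. For $1\le p<\infty$ and $\kappa\ge0$, put
$$\Phi_{p,\kappa}(t)=t^p\log^\kappa(e+t).$$
This function is convex, and $\Phi_{p,\kappa}(2t)\le C\Phi_{p,\kappa}(t)$. The coefficient $\beta(\cdot,\cdot)$ of two random elements is the total variation distance between their joint law and the product of their laws.

Let $(\mathcal H,\rho)$ be a separable semi-metric space with a Borel probability measure $\mu$. We discard the null complement of the support of $\mu$. We call $\rho$ *Hilbertian* if $\rho(x,y)$ is the distance between the images of $x$ and $y$ under a map into a Hilbert space. Let $\nu$ be the product of Lebesgue measure and $\mu$ on $\mathcal Z=[0,1]^d\times\mathcal H$.

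### 2.2. The Model and the Sampling Design

Let $A_n\to\infty$, and let $\{X_{s,A_n}:s\in[0,A_n]^d\}$ be a jointly measurable $\mathcal H$-valued field. It is observed at the sites $s_i=A_nU_i$, $1\le i\le n$. Put $Z_i=(U_i,X_{s_i,A_n})$.

A *model of order $m$* consists of a Markov kernel $Q$ from $\mathcal Z$ to a response space $\mathcal Y$ and a symmetric measurable function $\varphi:\mathcal Y^m\to\mathbb R$. Given $Z_1,\dots,Z_n$, the responses $Y_i$ are independent with laws $Q(Z_i,\cdot)$. The model is *homogeneous* if $Q((u,x),\cdot)$ does not depend on $u$. Moments of $\varphi$ always refer to independent arguments with law $\int Q(z,\cdot)\,\nu(dz)$.

For $\mathbf z=(z_1,\dots,z_m)$ with $z_j=(u_j,x_j)$, the regression function is
$$r(\mathbf z)=\int\varphi(y_1,\dots,y_m)\prod_{j=1}^mQ(z_j,dy_j).$$
The estimator of ([3], Equation (9)) is
$$\hat r_n(\mathbf z)=\frac{\sum_{\mathbf i}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_jW_{i_j}(z_j)}{\sum_{\mathbf i}\prod_jW_{i_j}(z_j)},\qquad W_i(u,x)=\bar K\Big(\frac{u-U_i}{h_n}\Big)K\Big(\frac{\rho(x,X_{s_i,A_n})}{h_n}\Big).$$
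The sums run over $m$-tuples of distinct indices, and $0/0=0$. We call the estimator *consistent* if $\hat r_n(\mathbf z)\to r(\mathbf z)$ in probability for $\nu^m$-almost every $\mathbf z$.

### 2.3. Small Ball Averages

Define
$$\phi_x(h)=\int K\Big(\frac{\rho(x,y)}h\Big)\mu(dy),\qquad T_hf(x)=\frac1{\phi_x(h)}\int K\Big(\frac{\rho(x,y)}h\Big)f(y)\,\mu(dy).$$

**Definition 1.** The measure $\mu$ satisfies $\mathrm B(k,p)$ if $T_h^{\otimes k}f\to f$ $\mu^k$-almost everywhere as $h\to0$, for every $f\in L^p(\mu^k)$.

Clearly $\mathrm B(k,p)$ implies $\mathrm B(j,p)$ for $j\le k$. For $K=\mathbf 1_{[0,1]}$, it is the Lebesgue differentiation theorem for $L^p(\mu^k)$ and the maximum metric on $\mathcal H^k$.

### 2.4. Conditions and Comments

**Assumption 1** (Design and marginal laws). The $U_i$ are i.i.d. and independent of the field. Their density on $[0,1]^d$ is fixed and bounded away from $0$ and $\infty$. The law of $X_{s,A_n}$ lies between $c\mu$ and $C\mu$ for all $s$ and $n$.

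**Assumption 2** (Mixing).

(i) We have $\beta(X_{s,A_n},X_{t,A_n})\le\beta_1(\|s-t\|)$, where $\int_{\mathbb R^d}\beta_1(\|s\|)\,ds<\infty$.

(ii) For each $\delta>0$, let $\beta_n(\delta)$ be the supremum of the $\beta$-coefficients between the restrictions of the field to two finite sets at distance at least $\delta A_n$. Then $\beta_n(\delta)\to0$.

**Assumption 3** (Kernels). For some integer $a\ge1$,
$$a^{-1}\mathbf 1\{\|v\|\le1/a\}\le\bar K(v)\le a\,\mathbf 1\{\|v\|\le a\}.$$
The kernel $K$ is non-increasing, continuous on $[0,1]$ and zero on $(1,\infty)$, with $K(0)=1$. For some $\gamma\ge0$, we have $c(1-t)^\gamma\le K(t)\le C(1-t)^\gamma$ on $[0,1)$.

Put $N_n=\min(n,A_n^d)\,h_n^d$. The bandwidth sequence is *admissible* if $h_n\to0$ and $N_n\phi_x(h_n)^2\to\infty$ for $\mu$-almost every $x$.

**Comments.** Any rate of infill is allowed. We do not use the approximation by stationary fields assumed in [3]; nonstationarity enters through $Q$ and through the marginal laws. Assumption 2(ii) follows from conditions (B1) and (B4) of [3]. Assumption 3 covers the window kernel ($\gamma=0$) and, after normalization, the kernels of condition (KB1) in [3] ($\gamma=1$).

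Every law $\mu$ on a compact metric space is the marginal law of a stationary field satisfying Assumption 2. It suffices to apply a Borel map carrying $N(0,1)$ to $\mu$ to a continuous stationary Gaussian field with compactly supported covariance.

## 3. Consistency of Kernel Estimators

Our first result identifies $\mathrm B(1,p)$ with the consistency of the Nadaraya–Watson estimator.

**Proposition 1.** *Let Assumptions 1–3 hold, and let every $X_{s,A_n}$ have law $\mu$. Then $\mathrm B(1,p)$ holds if and only if the estimator of order one is consistent for every admissible bandwidth sequence and every homogeneous model with $\mathbb E|\varphi|^p<\infty$.*

**Theorem 1.** *Let Assumptions 1–3 and $\mathrm B(k,p)$ hold, and let $(h_n)$ be admissible. Put $q=\lceil m/k\rceil$. The estimator of order $m$ is consistent whenever $\mathbb E\Phi_{p,\kappa}(|\varphi|)<\infty$, in each of the following cases:*

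*(i) $\kappa=q-1$, and either $p>1$ or the model is homogeneous;*

*(ii) $\kappa=\max(q-1,1)$, $p=1$, and $\rho$ is Hilbertian;*

*(iii) $\kappa=q$ and $p=1$.*

## 4. Sharpness of the Moment Conditions

Fix kernels satisfying Assumption 3, a sequence $A_n\to\infty$, and any bandwidths with
$$h_n\to0,\qquad h_{n+1}/h_n\to1,\qquad N_n\to\infty.\tag{1}$$
The counterexamples below therefore do not rely on an unusual choice of bandwidth.

**Definition 2.** The measure $\mu$ *fails at* $(m,p,\kappa)$ if the following holds for every non-decreasing $\Psi\ge0$ with $\Psi=o(\Phi_{p,\kappa})$ at infinity. There is a model of order $m$, with $\varphi\ge0$ and $\mathbb E[\varphi^p+\Psi(\varphi)]<\infty$, such that for almost every $\mathbf z$,
$$\hat r_n(\mathbf z)\to\infty\quad\text{in probability along a subsequence depending on }\mathbf z.$$
This is required for every design and every field satisfying Assumptions 1 and 2.

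**Theorem 2.** *Let $k\ge1$ and $1\le p<\infty$. There is a compactly supported probability measure on $L^2[0,1]$ which satisfies $\mathrm B(k,p)$, makes $(h_n)$ admissible, and fails at $(m,p,m/k-1)$ for every $m>k$. The models can be taken homogeneous.*

**Theorem 3.** *There are compactly supported probability measures $\mu_1$ on $L^2[0,1]$ and $\mu_2$ on $C[0,1]$, each satisfying $\mathrm B(1,1)$ and making $(h_n)$ admissible, such that:*

*(i) $\mu_1$ fails at $(1,1,1)$;*

*(ii) $\mu_2$ fails at $(m,1,m)$ for every $m\ge1$.*

Theorems 1–3 immediately give the following conclusion.

**Corollary 1.** *The exponents in the table of Section 1 are sufficient and cannot be lowered. For the measure of Theorem 2, the estimator of order $m$ is consistent for all homogeneous models with $\mathbb E|\varphi|^p<\infty$ if and only if $m\le k$.*

**Remark 1.** All the counterexamples are noiseless, and the proof shows that the deterministic kernel averages of $r$ also diverge. Taking $K=\mathbf 1_{[0,1]}$ gives a measure $\mu$ on Hilbert space such that balls of the maximum metric differentiate $L^p(\mu^m)$ exactly when $m\le k$.

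## 5. Concluding Remarks

Consistency at order one controls all higher orders, at a logarithmic price which we have determined exactly. Two refinements remain open.

First, under $\mathrm B(k,p)$ the best exponent for homogeneous models of order $m>k$ lies between $m/k-1$ and $\lceil m/k\rceil-1$. Our bounds agree only when $k$ divides $m$.

Second, it would be interesting to characterize the Banach spaces in which the location is free for $m\ge2$. Hilbert spaces have this property, and $C[0,1]$ does not. We do not know the answer for $L^\alpha[0,1]$ with $2<\alpha<\infty$.

## 6. Mathematical Developments

### 6.1. Preliminaries

Extend functions of $(u_1,\dots,u_m)$ periodically, so that they are defined on the torus $\mathbb T^{dm}$. For $h\le h_0=1/(2a)$, let $L_h$ denote averaging over the centered cube of radius $ah$. Put
$$\mathcal T_h=L_h\otimes T_h^{\otimes m},\qquad \mathcal Mf=\sup_{h\le h_0}\mathcal T_h|f|,\qquad M_kf=\sup_{h\le h_0}T_h^{\otimes k}|f|.$$
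Averages of integrable functions are right-continuous in $h$, so the suprema may be restricted to rational $h$. Since $K$ is non-increasing, $T_hf(x)$ is a mixture of averages over balls centered at $x$.

For $z=(u,x)$ and $h=h_n$, let
$$S_n(z,g)=\frac1{nh^d}\sum_{i=1}^nW_i(z)g(Z_i).$$

**Lemma 1.** *For measurable $g:\mathcal Z\to[0,1]$, we have $\operatorname{Var}S_n(z,g)\le C/N_n$ and $\mathbb ES_n(z,g)\le C\phi_x(h)$. If the cube of radius $h$ about $u$ lies in $[0,1]^d$, then*
$$\mathbb ES_n(z,g)\ge c\,\phi_x(h)\,h^{-d}\int_{\|v-u\|\le h/a}T_h[g(v,\cdot)](x)\,dv.$$

**Proof.** The bounds on the mean follow from Assumptions 1 and 3. Put $\zeta_i=W_i(z)g(Z_i)$, so that $\mathbb E\zeta_i^2\le Ch^d$. The conditional means of $\zeta_1$ and $\zeta_2$ given $(U_1,U_2)$ depend only on $U_1$ and $U_2$, respectively, and are therefore independent. Hence
$$|\operatorname{Cov}(\zeta_1,\zeta_2)|\le C\int_{\|v-u\|\le ah}\int_{\mathbb R^d}\beta_1(A_n\|v-v'\|)\,dv'\,dv\le Ch^dA_n^{-d}.$$
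Summing gives the variance bound. ∎

Call $\mathbf z$ *generic* if the $u_j$ are distinct points of $(0,1)^d$ and $N_n\phi_{x_j}(h_n)^2\to\infty$ for all $j$. For such $\mathbf z$ and large $n$, the windows $\{i:\|U_i-u_j\|\le ah_n\}$ are disjoint. Therefore
$$\hat r_n(\mathbf z)=\sum_{\mathbf i}\omega_{\mathbf i}\varphi(Y_{\mathbf i}),\qquad \omega_{\mathbf i}=\prod_{j=1}^m\frac{W_{i_j}(z_j)}{D_j},\qquad D_j=\sum_{i=1}^nW_i(z_j).$$
By Lemma 1 and Chebyshev's inequality,
$$\mathbb P\big(D_j\ge c\,nh_n^d\phi_{x_j}(h_n)\text{ for all }j\big)\to1.\tag{2}$$

**Lemma 2.** *For generic $\mathbf z$, uniformly in measurable $g\ge0$ on $\mathcal Z^m$ and in $\eta>0$,*
$$\mathbb P\Big(\sum_{\mathbf i}\omega_{\mathbf i}g(Z_{\mathbf i})>\eta\Big)\le\frac C\eta\,\mathcal T_{h_n}g(\mathbf z)+o(1).$$

**Proof.** Sites in different windows are at distance at least $\delta A_n$, where $\delta=\delta(\mathbf z)>0$. Given the sites, replace the $m$ families of covariates in these windows by independent families with the same individual laws. This changes probabilities by at most $(m-1)\beta_n(\delta)$. After the replacement, Assumptions 1 and 3 give
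$$\mathbb E\sum_{\mathbf i}g(Z_{\mathbf i})\prod_jW_{i_j}(z_j)\le C\,\mathcal T_{h_n}g(\mathbf z)\prod_jnh_n^d\phi_{x_j}(h_n).$$
Apply Markov's inequality and (2). ∎

### 6.2. A Gaussian Transference

Iterating maximal operators charges one logarithm for the location and another for a group of covariates. In a Hilbert space, one logarithm pays for both.

**Lemma 3.** *Let $\rho$ be Hilbertian, and let $E\subset\mathcal H^k$ be such that $\mathbf 1_EM_k$ is of weak type $(1,1)$. For $f\ge0$ on $\mathbb T^{dm}\times\mathcal H^k$, put*
$$\widetilde Mf=\mathbf 1_E\sup_{h\le h_0}(L_h\otimes T_h^{\otimes k})f.$$
*Then, for every $\kappa\ge0$,*
$$\iint\Phi_{1,\kappa}(\widetilde Mf)\,du\,d\mu^k\le C+C\iint\Phi_{1,\kappa+1}(f)\,du\,d\mu^k.$$

**Proof.** For $x,y\in\mathcal H^k$, let $\rho_k(x,y)=\max_j\rho(x_j,y_j)$. Split the integral defining $(L_h\otimes T_h^{\otimes k})f(u,x)$ according to whether $\rho_k(x,y)\le h/4$.

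*The inner part.* Give $\mathbb T^{dm}\times\mathcal H^k$ its product measure $\nu'$ and the semi-metric $\max(\|u-v\|/a,\,4\rho_k(x,y))$, with distances taken on the torus. Let $\mathbf B_h$ be the ball of radius $h$ about $(u,x)$. Since $\phi_{x_j}(h)\ge K(3/4)\,\mu(B(x_j,3h/4))$, the inner part is at most $C\mathcal Nf(u,x)$, where
$$\mathcal Nf(u,x)=\sup_{h\le h_0}\frac1{\nu'(\mathbf B_{3h})}\int_{\mathbf B_h}f\,d\nu'.$$

The operator $\mathcal N$ is of weak type $(1,1)$. Indeed, choose a witnessing ball at each point of $\{\mathcal Nf>\lambda\}$. Vitali's selection gives a disjoint subfamily such that each chosen ball meets a selected ball of at least half its radius. The triples of the selected balls cover all the centers, so $\nu'(\mathcal Nf>\lambda)\le\|f\|_1/\lambda$. Lemma A2 now gives the required bound for this part.

*The outer part.* Map $\mathcal H^k$ into the Hilbert sum of $k$ copies of a separable Hilbert space realizing $\rho$. Let $x^{(l)}$ be the coordinates of the image of $x$ in an orthonormal basis. Set
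$$G(x)=\sum_lx^{(l)}\xi_l,$$
where the $\xi_l$ are independent standard Gaussian vectors in $\mathbb R^{dm}$. Putting $G=0$ where the series diverges makes $G$ jointly measurable.

If $h/4<\rho_k(x,y)\le h$, the coordinates of $G(y)-G(x)$ are independent centered Gaussians with standard deviation in $(h/4,\sqrt k\,h]$. Their joint density is thus at least $ch^{-dm}$ on the cube of radius $ah$. It follows that
$$L_h[f(\cdot,y)](u)\le C\,\mathbb E_Gf\big(u-G(x)+G(y),y\big).$$

Put $f_v(y)=f(v+G(y),y)$ and $F(v,x)=\mathbf 1_E(x)M_kf_v(x)$. For $x\in E$, the outer part is at most $C\,\mathbb E_GF(u-G(x),x)$, uniformly in $h$. Jensen's inequality, translation invariance in $u$, and Lemma A2 applied to each $f_v$ give
$$\begin{aligned}
\iint\Phi_{1,\kappa}\big(\mathbb E_GF(u-G(x),x)\big)\,du\,\mu^k(dx)
&\le\mathbb E_G\iint\Phi_{1,\kappa}(F(v,x))\,\mu^k(dx)\,dv\\
&\le C+C\,\mathbb E_G\iint\Phi_{1,\kappa+1}\big(f(v+G(y),y)\big)\,\mu^k(dy)\,dv.
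\end{aligned}$$
By translation invariance in $v$, the last integral equals $\iint\Phi_{1,\kappa+1}(f)$. ∎

### 6.3. Proof of Theorem 1

Write $\Phi=\Phi_{p,\kappa}$. When treating homogeneous models, take all functions below to be independent of the locations.

**Step 1 (A maximal inequality).** Divide the $m$ covariates into $q$ groups of sizes $k_l\le k$. For $f\in L^p(\mu^{k_l})$, the function $M_{k_l}f$ is finite almost everywhere. Indeed, $\mathrm B(k_l,p)$ controls small $h$, and the denominators are bounded below for the remaining $h$.

By Lemma A1, there are sets $E_l$ of measure arbitrarily close to one such that $M^{(l)}=\mathbf 1_{E_l}M_{k_l}$ is of weak type $(p,p)$. Let $M^{(l)}$ act on the $l$-th group, and put $E=\prod_lE_l$. We claim that
$$\nu^m\{\mathbf x\in E,\ \mathcal Mf>\lambda\}\le C\lambda^{-p}\Big(1+\int\Phi(|f|)\,d\nu^m\Big).\tag{3}$$

If $f$ does not depend on the locations, then $\mathbf 1_E\mathcal Mf\le M^{(q)}\cdots M^{(1)}f$. Use the weak type of $M^{(q)}$, and apply Lemma A2 with Fubini's theorem to the other $q-1$ operators. This proves (3) with $\kappa=q-1$.

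In general, $\mathbf 1_E\mathcal Mf\le M^{(q)}\cdots M^{(1)}M^{(0)}f$, where $M^{(0)}$ is the Hardy–Littlewood operator on $\mathbb T^{dm}$. It is of weak type $(1,1)$. By Lemma A2, it costs one further logarithm if $p=1$ and none if $p>1$. This gives (3) in cases (i) and (iii).

Case (ii) coincides with (iii) when $q=1$. For $q\ge2$, we have $\mathbf 1_E\mathcal Mf\le M^{(q)}\cdots M^{(2)}\widetilde M|f|$, where $\widetilde M$ acts on the locations and the first group. Lemma 3 then gives (3) with $\kappa=q-1$.

**Step 2 (Lebesgue points).** Suppose that $\int\Phi(|f|)\,d\nu^m<\infty$, and let $R\ge1$. By truncation and bounded approximation in measure, there is a bounded continuous $g$ with $\int\Phi(R|f-g|)\,d\nu^m\le1$. Almost everywhere,
$$\limsup_{h\to0}\mathcal T_h|f-f(\mathbf z)|(\mathbf z)\le\mathcal M(f-g)(\mathbf z)+|f-g|(\mathbf z).$$
By (3), applied to $R(f-g)$, the set where $\mathbf x\in E$ and the right side exceeds $2\eta$ has measure at most $C(R\eta)^{-p}$. Let $R\to\infty$, and then let the measure of $E$ tend to one. We obtain
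$$\mathcal T_h|f-f(\mathbf z)|(\mathbf z)\to0\quad\text{for almost every }\mathbf z.\tag{4}$$

**Step 3 (The estimator).** For $t\in\mathbb N$, let $\varphi_t=\varphi\mathbf 1\{|\varphi|\le t\}$. Let $r_t$ and $e_t$ be the regression functions of $\varphi_t$ and $|\varphi-\varphi_t|$. By Jensen's inequality, (4) applies to both. Fix a generic $\mathbf z$ at which (4) holds for all these functions and $e_t(\mathbf z)\downarrow0$. Almost every $\mathbf z$ qualifies. On the event in (2),
$$\begin{aligned}
\hat r_n(\mathbf z)-r(\mathbf z)={}&\sum\omega_{\mathbf i}(\varphi-\varphi_t)(Y_{\mathbf i})+\sum\omega_{\mathbf i}\big(\varphi_t(Y_{\mathbf i})-r_t(Z_{\mathbf i})\big)\\
&+\sum\omega_{\mathbf i}\big(r_t(Z_{\mathbf i})-r_t(\mathbf z)\big)+(r_t-r)(\mathbf z).
\end{aligned}$$

By the conditional Markov inequality and Lemma 2, the first term exceeds $\eta$ in absolute value with probability at most $\eta+C\eta^{-2}e_t(\mathbf z)+o(1)$.

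In the second term, two summands with positive weights are conditionally independent unless their tuples share an index in the same position. Its conditional variance is therefore at most
$$t^2\sum_j\sum_i\big(W_i(z_j)/D_j\big)^2\le t^2\sum_ja/D_j,$$
which tends to zero in probability by (2).

The third term tends to zero in probability by Lemma 2 and (4). The fourth is at most $e_t(\mathbf z)$ in absolute value. Let $n\to\infty$, $t\to\infty$ and $\eta\to0$, in that order. ∎

### 6.4. Proof of Proposition 1

One implication is Theorem 1(i). For the other, suppose that $f\in L^p(\mu)$ violates $\mathrm B(1,p)$. For some $\eta>0$, the set where $\limsup_{h\to0}|T_hf-f|>2\eta$ has measure greater than $\eta$. For each $l$, finitely many rational $h<1/l$ then produce a deviation above $2\eta$ on a set of measure greater than $\eta$. Listing these values gives $t_j\to0$ with
$$\mu\{|T_{t_j}f-f|>2\eta\text{ for infinitely many }j\}\ge\eta.$$

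Take $Y_i=f(X_{s_i,A_n})$ and $\varphi(y)=y$. With a fixed bandwidth $t$, the estimator converges in probability to $T_tf(x)$, by the variance bound of Lemma 1 and truncation in $L^1(\mu)$. We can therefore choose $n_1<n_2<\cdots$ so that, outside a set of $\nu$-measure $2^{-j}$:

- $\min(n,A_n^d)\,t_j^d\phi_x(t_j)^2\ge j$ for all $n\ge n_j$;
- with sample size $n_j$ and bandwidth $t_j$, the estimator is within $\eta$ of $T_{t_j}f(x)$ with probability at least $1/2$.

Set $h_n=t_j$ for $n_j\le n<n_{j+1}$. By the Borel–Cantelli lemma, this sequence is admissible and the estimator is not consistent. ∎

### 6.5. Reduction to Finite Spaces

A *block* is a finite metric space $(\Gamma,\delta)$ with at least two points and a probability measure $\sigma$ of full support. We write $\min\delta$ for its least positive distance. A block also carries:

- a set $O\subset\Gamma$;
- an integer $\ell\ge0$, which determines the periodic set $P=[0,1)^d+2^\ell\mathbb Z^d$;
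- a finite family $\mathcal J$ of nondegenerate intervals contained in $[\min\delta,\,2\operatorname{diam}\Gamma]$.

The block is *Euclidean* if the matrix $(C-\delta(\xi,\xi')^2)_{\xi,\xi'\in\Gamma}$ is positive definite for some $C$. Let $T_h^\Gamma$ denote the kernel average on $\Gamma$, and put $M_k^\Gamma f=\sup_{h>0}(T_h^\Gamma)^{\otimes k}|f|$. Define
$$\alpha_h(v,\xi)=h^{-d}\,\big|\{v'\in P:\|v'-v\|\le h/a\}\big|\;T_h^\Gamma\mathbf 1_O(\xi)\le2^d.$$

Fix $m$. Give $([0,2^\ell)^d\times\Gamma)^m$ its natural probability measure, and divide it into *cells* $\prod_j(I_j\times\{\xi_j\})$, where the $I_j$ are half-open unit lattice cubes. A cell is *$\theta$-good* if, for some $J\in\mathcal J$,
$$\prod_{j=1}^m\alpha_h(v_j,\xi_j)\ge\theta\quad\text{throughout the cell and for all }h\in J.$$
Let $\pi(\theta)$ be the total probability of the $\theta$-good cells, and put $\pi_0=(2^{-\ell d}\sigma(O))^m$.

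**Proposition 2.** *Assume (1). Let $(\Gamma^N)_{N\ge2}$ be blocks for which $M_k^{\Gamma^N}$ is of weak type $(p,p)$ uniformly in $N$. There is a compact metric probability space $(\mathcal H,\rho,\mu)$ with the following properties.*

*(i) $\mathrm B(k,p)$ holds and $(h_n)$ is admissible.*

*(ii) If all blocks are Euclidean, then $\rho$ is Hilbertian.*

*(iii) The measure $\mu$ fails at $(m,p,\kappa)$ whenever $\kappa>0$ and there are $\theta_N\to0$ such that, in $\Gamma^N$,*
$$\pi(\theta_N)\ge c\,\pi_0\,\Phi_{p,\kappa}(1/\theta_N),\tag{5}$$
*with $c$ independent of $N$. If $\ell=0$ in all blocks, the models are homogeneous.*

The space embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. In case (ii) it embeds isometrically in $L^2[0,1]$.

**Proof. Step 1 (Construction).** Let $\Gamma_1,\Gamma_2,\dots$ list each block infinitely often. Put $\mathcal H=\prod_i\Gamma_i$ and $\mu=\bigotimes_i\sigma_i$. If $x$ and $y$ first differ at level $i$, set
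$$\rho(x,y)=\varepsilon_i\delta_i(x(i),y(i)).$$
Write $\varepsilon_i=2^{-q_i}$ with integers $q_i$, put $q_0=0$, and let $\Delta_i=\varepsilon_i\operatorname{diam}\Gamma_i$. Choose the $q_i$ successively, so large that:

(a) $q_i\ge q_{i-1}+\ell_i$ and, for $i\ge2$, $2\Delta_i<\varepsilon_{i-1}\min\delta_{i-1}$;

(b) every interval $\varepsilon_iJ$ with $J\in\mathcal J_i$ contains a term of $(h_n)$;

(c) $h_n\le2\Delta_i$ implies $N_n\prod_{l\le i}(\min_\xi\sigma_l\{\xi\})^2\ge i$.

Conditions (b) and (c) hold for all large $q_i$, by (1). By (a), $\rho$ is a metric inducing the product topology.

For Euclidean blocks with constants $C_i$, put $c_i=\varepsilon_i^2C_i$. Require also that $c_i\to0$ and that $c_{i+1}$ be smaller than the least eigenvalue of $(c_i-\varepsilon_i^2\delta_i^2)$. Telescoping gives
$$c_1-\rho(x,y)^2=\sum_i\mathbf 1\{x(l)=y(l)\text{ for }l<i\}\Big(c_i-\varepsilon_i^2\delta_i(x(i),y(i))^2-c_{i+1}\mathbf 1\{x(i)=y(i)\}\Big).$$
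Each summand is a product of positive semidefinite kernels. Hence $c_1-\rho^2$ is the Gram kernel of vectors whose mutual distances are $\sqrt2\,\rho$. This proves (ii).

**Step 2 (Differentiation).** Let $2\Delta_{i+1}<h\le2\Delta_i$. The weight $K(\rho(x,y)/h)$ vanishes unless $x$ and $y$ agree before level $i$. If they do, it lies between $K(1/2)$ and $1$ times $K(\varepsilon_i\delta_i(x(i),y(i))/h)$.

For $f\ge0$ on $\mathcal H^k$, let $f_i$ be its conditional expectation given the first $i$ levels of all $k$ arguments. Then
$$c\,(T^{\Gamma_i}_{h/\varepsilon_i})^{\otimes k}f_i\le T_h^{\otimes k}f\le C\,(T^{\Gamma_i}_{h/\varepsilon_i})^{\otimes k}f_i,\tag{6}$$
where the block operator acts on level $i$. Moreover, when $h_n$ lies in this range, (c) gives
$$N_n\phi_x(h_n)^2\ge K(1/2)^2\,i\quad\text{for all }x.\tag{7}$$
Thus $(h_n)$ is admissible.

Let $\tau=\inf\{i\ge0:f_i>\lambda\}$. The event $\{\tau\ge i\}$ depends only on the levels before $i$, and on it $f_i\le\lambda+f_i\mathbf 1\{\tau=i\}$. Applying the weak type inequality on level $i$ gives
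$$\mu^k\Big\{\sup_{i\ge1}M_k^{\Gamma_i}f_i>2\lambda\Big\}\le\mu^k\{\tau<\infty\}+\frac C{\lambda^p}\sum_{i\ge1}\int_{\{\tau=i\}}f_i^p\le\frac C{\lambda^p}\int f^p.$$
Together with (6) and the density of continuous functions, this proves $\mathrm B(k,p)$.

**Step 3 (The model).** Replace $\Psi(t)$ by $\Psi(t)+t^p$, which is still $o(\Phi_{p,\kappa})$. By (5), for each $l\ge1$ there are a block and a number $\vartheta_l\le1$ such that, in this block,
$$\pi_0\,\Psi(l/\vartheta_l)\le2^{-l}\pi(\vartheta_l).$$
Choose disjoint sets $\mathcal I_l$, each consisting of $\lceil1/\pi(\vartheta_l)\rceil$ levels $i\ge l/\vartheta_l^2$ occupied by that block. Define
$$E_i=\{(u,x):u/\varepsilon_i\in P_i,\ x(i)\in O_i\},\qquad r=\sup_l\,\max_{i\in\mathcal I_l}\frac l{\vartheta_l}\mathbf 1_{E_i^m}.$$
The measure $\nu^m(E_i^m)$ is the number $\pi_0$ of the block at level $i$. Hence
$$\sum_l\sum_{i\in\mathcal I_l}\Psi(l/\vartheta_l)\,\nu^m(E_i^m)\le\sum_l2^{1-l}<\infty.$$
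Almost every point therefore belongs to only finitely many of these sets $E_i^m$. Redefine $r=0$ on the exceptional null set. Then $r$ is finite and symmetric, and $\int\Psi(r)\,d\nu^m<\infty$.

Take $Y_i=Z_i$ and $\varphi=r$. If all $\ell_i$ vanish, $r$ does not depend on the locations, and we take $Y_i=X_{s_i,A_n}$ instead.

**Step 4 (Divergence).** For $i\in\mathcal I_l$, consider the set of $\mathbf z$ for which $(u_j/\varepsilon_i\bmod2^{\ell_i},\,x_j(i))_{j\le m}$ lies in a $\vartheta_l$-good cell. It has measure $\pi(\vartheta_l)$. It depends only on level $i$ of the covariates and on the binary digits $q_i-\ell_i+1,\dots,q_i$ of the locations. These sets are independent by (a), and their measures have infinite sum. Almost every $\mathbf z$ is thus generic and belongs to infinitely many of them.

Fix such a point and such a level $i\in\mathcal I_l$, with $l$ large. Let $J$ be the interval attached to its cell, and use (b) to choose $n$ with $h_n\in\varepsilon_iJ\subset(2\Delta_{i+1},2\Delta_i]$. Put
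$$\alpha^{(j)}=\alpha_{h_n/\varepsilon_i}(u_j/\varepsilon_i,x_j(i)).$$
Then $\prod_j\alpha^{(j)}\ge\vartheta_l$, and consequently $\alpha^{(j)}\ge2^{-dm}\vartheta_l$. Lemma 1 and (6), with $k=1$, yield
$$\mathbb ES_n(z_j,\mathbf 1_{E_i})\ge c\,\alpha^{(j)}\phi_{x_j}(h_n),\qquad\mathbb ES_n(z_j,1)\le C\phi_{x_j}(h_n).$$
By Lemma 1 and (7), both variances are at most $C\phi_{x_j}(h_n)^2\vartheta_l^2/l$.

By Lemma 2, the probability that a tuple of positive weight falls in the exceptional null set tends to zero. Hence, with probability at least $1-C/l-o(1)$,
$$\hat r_n(\mathbf z)\ge\frac l{\vartheta_l}\prod_{j=1}^m\frac{S_n(z_j,\mathbf 1_{E_i})}{S_n(z_j,1)}\ge c\,l.$$
Each $\mathcal I_l$ is finite, so $l\to\infty$ and $n\to\infty$ along these levels. This proves (iii). The bound (6) also gives $\mathcal T_{h_n}r(\mathbf z)\ge c\,l$, which justifies Remark 1. ∎

In the three constructions below, we assign weights to points and obtain $\sigma$ by normalization. The constants $c,C$ in the estimates do not depend on $N$.

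### 6.6. Proof of Theorem 2

**The block.** Let $S\subset\{1,\dots,N\}$ be the set of Lemma A3. The block has a center $o$ of weight $1$ and, for each $s\in S$, a class of $\lceil2^{s(p-1)}\rceil$ leaves of weight $2^s$ each. Class $s$ has total weight between $2^{sp}$ and $2^{sp+1}$. Let $W$ be the total weight of the block.

Place each leaf at distance $1$ from $o$ and at distance $\sqrt2$ from every other leaf. These are the distances between the origin and an orthonormal system. By affine independence, the matrix $-\delta^2$ is positive definite on vectors of sum zero. By compactness of the unit sphere, the block is Euclidean. Take $O=\{o\}$, $\ell=0$ and $\mathcal J=\{[5/4,4/3]\}$.

**Weak type.** Put $Rg(\xi)=2^{-s}g(o)$ on class $s$, and $Rg(o)=0$. Let $Ag=\int g\,d\sigma$. At a leaf of class $s$, the unnormalized denominator of $T_h^\Gamma$ is at least $\max(2^s,K(\sqrt2/h)W)$. At $o$, it is at least $\max(1,K(1/h)W)$. Therefore
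$$T_h^\Gamma\le\mathrm{Id}+A+R$$
entrywise, for all $h$.

The operators $\mathrm{Id}$ and $A$ are contractions on $L^p$. By Fubini's theorem, it suffices to bound $R^{\otimes j}$ for $j\le k$. Each integer has at most $j!$ ordered representations as a sum of $j$ elements of $S$. For $g\ge0$, writing $g_o=g(o,\dots,o)$, we get
$$\sigma^j\{R^{\otimes j}g>\lambda\}\le W^{-j}\sum_{t:\,2^t<g_o/\lambda}j!\,2^j\,2^{tp}\le CW^{-j}(g_o/\lambda)^p\le C\lambda^{-p}\|g\|_p^p.$$

**The lower bound.** Let $m>k$. Some integer $t\le mN$ has at least $|S|^m/(mN)\ge cN^{m/k-1}$ ordered representations as a sum of $m$ elements of $S$. It has at most $t^m$ representations, so $t\to\infty$ with $N$.

For $h\in[5/4,4/3]$ and a leaf $\xi$ of class $s$,
$$T_h^\Gamma\mathbf 1_O(\xi)=\frac{K(1/h)}{2^s+K(1/h)}\ge c\,2^{-s}.$$
Thus every tuple of leaves whose classes sum to $t$ gives a $\theta_N$-good cell, with $\theta_N=c\,2^{-t}$. Since $\pi_0=W^{-m}$,
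$$\pi(\theta_N)/\pi_0\ge c\,2^{tp}N^{m/k-1}\ge c\,\Phi_{p,m/k-1}(1/\theta_N).$$
Proposition 2 completes the proof. ∎

### 6.7. Proof of Theorem 3(i)

**The block.** Take a point $o$ of weight $1$ and clusters $\mathcal C_1,\dots,\mathcal C_N$. The cluster $\mathcal C_s$ consists of $L$ points of equal weight and has total weight $w_s=2^{(N-s)d}$. For a small $\eta\in(0,1)$, define:

- $\delta=a2^s$ between distinct points of $\mathcal C_s\cup\{o\}$;
- $\delta=(1+\eta)a2^{\max(s,s')}$ between $\mathcal C_s$ and $\mathcal C_{s'}$, for $s\ne s'$.

We check that $\eta$ can be chosen, independently of $L$, so that the block is Euclidean. Put $\mathcal U_s=\{o\}\cup\mathcal C_1\cup\dots\cup\mathcal C_s$ for $0\le s\le N$.

When $\eta=0$, the distance is an ultrametric with values $0=t_0<t_1<\dots<t_N$. Choose $t_{N+1}>t_N$. Then
$$t_{N+1}^2-\delta^2=\sum_{s=0}^N(t_{s+1}^2-t_s^2)\,\mathbf 1\{\delta\le t_s\}.$$
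Each indicator is the matrix of an equivalence relation having $\mathcal U_s$ as a class, and the first is the identity. The associated quadratic form at a vector $b$ is therefore at least
$$c_N\Big(\sum_\xi b_\xi^2+\sum_{s=0}^N\Big(\sum_{\xi\in\mathcal U_s}b_\xi\Big)^2\Big),$$
with $c_N>0$ independent of $L$. The perturbation by $\eta$ is a quadratic form in the cluster sums of $b$, with coefficients $O_N(\eta)$. These sums are differences of the sums over the $\mathcal U_s$. Positive definiteness thus persists for some $\eta=\eta(N)>0$ and all $L$. In particular, $\delta$ is a metric.

Now choose $L\ge1/K(1/(1+\eta/3))$. Take $O=\{o\}$, $\ell=N$, and the intervals $J_s=a2^s[1+\eta/3,\,1+\eta/2]$ for $1\le s\le N$.

**Weak type.** It suffices to consider ball averages. The balls about $\xi\in\mathcal C_s$ are $\{\xi\}$, $\mathcal C_s\cup\{o\}$, and the sets $\mathcal U_t$ with $t\ge s$. The balls about $o$ are the sets $\mathcal U_t$. Singletons and the nested sets $\mathcal U_t$ each give weak type $(1,1)$ with constant one.

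For $g\ge0$, the average over $\mathcal C_s\cup\{o\}$ is at most the average over $\mathcal C_s$ plus $g(o)/w_s$. The first term is an $L^1$ contraction. The second exceeds $\lambda$ on a set of weight $\sum_{w_s<g(o)/\lambda}w_s\le2g(o)/\lambda$. Hence $M_1^\Gamma$ is of weak type $(1,1)$ uniformly in $N$.

**The lower bound.** Let $\xi\in\mathcal C_s$ and $h\in J_s$, and put $\chi=K(a2^s/h)\ge1/L$. Only $\mathcal C_s\cup\{o\}$ receives weight, so
$$T_h^\Gamma\mathbf 1_O(\xi)\ge\frac\chi{w_s/L+\chi w_s+\chi}\ge\frac1{3w_s}.$$
If $v\in[0,2^s)^d$, the cube of radius $h/a$ about $v$ contains $[0,1)^d$. Hence
$$\alpha_h(v,\xi)\ge c\,2^{-sd}/w_s=c\,2^{-Nd}=:\theta_N.$$
Each of the $N$ disjoint sets $[0,2^s)^d\times\mathcal C_s$ has probability $\sigma\{o\}=2^{Nd}\pi_0$. Therefore
$$\pi(\theta_N)/\pi_0\ge N2^{Nd}\ge c\,\Phi_{1,1}(1/\theta_N),$$
and Proposition 2 applies. ∎

### 6.8. Proof of Theorem 3(ii)

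The aim is to make one star reappear at $N$ different scales without increasing the weak type constant.

**The block.** Let $\Sigma=\{0,1,\dots,N\}$, where $b$ has weight $2^b$, and put $W=2^{N+1}-1$. Set $\delta_\Sigma(0,s)=1/4$ and $\delta_\Sigma(s,s')=1/2$ for distinct $s,s'\ge1$.

Put $L=a2^N$ and $D_0=1$. Choose powers of two $D_1,\dots,D_{L+1}$ successively, with
$$D_t\ge2^t\,t^\gamma\,W\,j_t,\qquad j_t=(1+D_1+\dots+D_{t-1})^t.\tag{8}$$
In particular, $D_{t+1}>2^ND_t$.

Take $D_{L+1}$ so large that Lemma A4 provides $D_t$-regular graphs $G_t$, $1\le t\le L$, on one set $V$ of size $D_{L+1}$. Write $G_t(y)$ for the set of neighbors of $y$, and put $G_0(y)=\{y\}$ and $G_{L+1}(y)=V$. Let $P_t$ denote averaging over $G_t(y)$. The symbols $\mathbb P_V$ and $\mathbb E_V$ refer to the uniform law on $V$. Then
$$\|P_tg-\mathbb E_Vg\|_2\le3D_t^{-1/2}\|g\|_2,\qquad0\le t\le L.\tag{9}$$

For $1\le t\le L$, give the edges of $G_t$ length $t$. Let $\delta_V$ be the resulting path metric, truncated at $L+1$. For $1\le t\le L+1$, let $\Lambda_t(y)$ consist of the vertices reached from $y$ by a path of length at most $t$ using only $G_1,\dots,G_{t-1}$. This relation is symmetric, and
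$$|\Lambda_t(y)|\le j_t,\qquad B_V(y,t)=G_t(y)\cup\Lambda_t(y),\qquad B_V(y,t-1)\subset\Lambda_t(y).\tag{10}$$
Set $\Lambda_0(y)=\varnothing$.

The block is $\Gamma=\Sigma\times V$, with the product probability and the metric $\delta_\Sigma+\delta_V$. Its diameter is at least $L+1$, since $|V|>j_{L+1}$. Take $O=\{0\}\times V$, $\ell=N$, and the intervals $J_s=a2^s+[1/3,2/5]$ for $1\le s\le N$.

**An estimate on $V$.** Put $P^*g=\max_{0\le t\le L+1}P_tg$. We claim that, for $g\ge0$,
$$\sum_{b=0}^N2^b\,\mathbb P_V(P^*g>2^b\lambda)\le78\,\mathbb E_Vg/\lambda.\tag{11}$$
The indices $b$ with $2^b\lambda<2\mathbb E_Vg$ contribute at most $4\mathbb E_Vg/\lambda$. For the other indices, $P_{L+1}g$ is below the threshold.

Fix one of these other indices and $0\le t\le L$. Put $H=2^bD_t$, and split $g$ at height $H\lambda$. The image of the upper part under $P_t$ is supported on a set of probability at most $D_t\,\mathbb P_V(g>H\lambda)$. For the lower part, use (9) and Chebyshev's inequality. This gives
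$$2^b\,\mathbb P_V(P_tg>2^b\lambda)\le H\,\mathbb P_V(g>H\lambda)+\frac{36}{H\lambda^2}\,\mathbb E_V\big[g^2\mathbf 1\{g\le H\lambda\}\big].$$
The numbers $H=2^bD_t$ are distinct powers of two. Summing the two geometric series bounds the total by $(2+72)\mathbb E_Vg/\lambda$, which proves (11).

**Weak type.** Let $f\ge0$ on $\Gamma$, and let $\bar f(y)$ be its mean over $\Sigma$. Every ball about $(b,y)$ can be written with radius $t+\eta$, where $t\in\{0,\dots,L+1\}$ and $0\le\eta<1$. By (10), it contains $B_\Sigma(b,\eta)\times G_t(y)$, and its remaining points lie in $\Sigma\times\Lambda_t(y)$.

The ball $B_\Sigma(b,\eta)$ is $\{b\}$, $\{0,b\}$ or $\Sigma$. Consequently,
$$M_1^\Gamma f(b,y)\le P^*[f(b,\cdot)](y)+P^*\bar f(y)+2^{-b}P^*[f(0,\cdot)](y)+\sum_{t=1}^{L+1}\frac W{D_t}\sum_{y'\in\Lambda_t(y)}\bar f(y').$$
The first two terms are of weak type $(1,1)$, by the summand $b=0$ in (11). By the whole of (11), the third exceeds $\lambda$ on a set of probability at most
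$$78\,W^{-1}\mathbb E_Vf(0,\cdot)/\lambda\le78\|f\|_1/\lambda.$$
By symmetry of $\Lambda_t$ and (8), the fourth has integral at most $\sum_{t\ge1}2^{-t}\|f\|_1$. Hence $M_1^\Gamma$ is of weak type $(1,1)$ uniformly in $N$.

**The lower bound.** Let $1\le s_0,s\le N$, $t=a2^{s_0}$ and $h\in J_{s_0}$. Outside $\Sigma\times\Lambda_t(y)$, the points within distance $h$ of $(s,y)$ are exactly $(s,y')$ and $(0,y')$ with $y'\in G_t(y)\setminus\Lambda_t(y)$. They lie at distances $t$ and $t+1/4$. By Assumption 3, both kernel values are comparable to $t^{-\gamma}$. Thus (8) gives
$$T_h^\Gamma\mathbf 1_O(s,y)\ge\frac{c\,t^{-\gamma}(D_t-j_t)}{C\,t^{-\gamma}D_t(2^s+1)+Wj_t}\ge c\,2^{-s}.$$
For $v\in[0,2^{s_0})^d$, the cube of radius $h/a$ about $v$ contains $[0,1)^d$. Therefore $\alpha_h(v,(s,y))\ge c\,2^{-ds_0-s}$.

To $(s_0,\dots,s_m)\in\{1,\dots,N\}^{m+1}$, associate the integer $\tau=dms_0+s_1+\dots+s_m$ and the set defined by
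$$(v_1,\dots,v_m)\in[0,2^{s_0})^{dm}\setminus[0,2^{s_0-1})^{dm},\qquad\xi_j\in\{s_j\}\times V\quad(1\le j\le m).$$
These sets are disjoint. Each is a union of $c\,2^{-\tau}$-good cells and has probability at least $2^{\tau-1}\pi_0$, because $\pi_0=2^{-Ndm}W^{-m}$.

There are $N^{m+1}$ tuples, and $\tau\le m(d+1)N$. Some value of $\tau$ is therefore attained at least $cN^m$ times. It is attained at most $\tau^{m+1}$ times, so it tends to infinity with $N$. For $\theta_N=c\,2^{-\tau}$, we conclude that
$$\pi(\theta_N)/\pi_0\ge c\,2^\tau N^m\ge c\,\Phi_{1,m}(1/\theta_N).$$
Proposition 2 completes the proof. ∎

## Appendix A

The first two lemmas are classical (see [16] and [14]), and we include their short proofs. In both, $M$ is a monotone, subadditive and positively homogeneous operator on the non-negative measurable functions of a probability space.

**Lemma A1.** *Suppose that $Mf<\infty$ almost everywhere for every $f\ge0$ in $L^p$. For every $\varepsilon>0$, there is a set $E$ with $\mathbb P(E)>1-\varepsilon$ such that $\mathbf 1_EM$ is of weak type $(p,p)$.*

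**Proof.** Fix $R>0$. Choose a maximal disjoint family of sets $F_i$ for which there is $f_i\ge0$ with $Mf_i>1$ on $F_i$ and $\mathbb P(F_i)>R\|f_i\|_p^p$. The family is countable. Let $F^R$ be its union. By maximality, the weak type inequality holds with constant $R$ outside $F^R$. Also, $g_R=\sup_if_i$ satisfies $\|g_R\|_p^p\le1/R$ and $Mg_R>1$ on $F^R$.

Suppose that $\mathbb P(F^R)\ge\varepsilon$ for all $R$, and put $R_j=4^{jp}$. Then $g=\sum_j2^jg_{R_j}$ belongs to $L^p$. But $Mg=\infty$ on $\limsup_jF^{R_j}$, which has probability at least $\varepsilon$. This is a contradiction. ∎

**Lemma A2.** *Suppose that $M1\le1$ and that $M$ is of weak type $(p_0,p_0)$, where $1\le p_0\le p$. For $\kappa\ge0$,*
$$\int\Phi_{p,\kappa}(Mf)\le C+C\int\Phi_{p,\kappa'}(f),$$
*where $\kappa'=\kappa+1$ if $p_0=p$, and $\kappa'=\kappa$ if $p_0<p$.*

**Proof.** Since $Mf\le t+M(f\mathbf 1\{f>t\})$, we have $\mathbb P(Mf>2t)\le Ct^{-p_0}\int_{\{f>t\}}f^{p_0}$. Multiply by $t^{p-1}\log^\kappa(e+t)$ and integrate over $t\ge1$. ∎

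**Lemma A3** (Bose and Chowla [22]). *For every $k\ge1$, there is $c_k>0$ such that each $\{1,\dots,N\}$ contains a set $S$ with $|S|\ge c_kN^{1/k}$ in which a sum of $k$ elements, repetitions allowed, determines the summands up to order.*

Adding copies of a fixed element shows that the same uniqueness holds for sums of $j\le k$ elements.

**Lemma A4** (Friedman [23]; see also [24]). *For every $D\ge3$ and every sufficiently large even number of vertices, there is a simple $D$-regular graph whose adjacency eigenvalues, apart from the eigenvalue of the constant vector, have absolute value at most $2\sqrt{D-1}+1\le3\sqrt D$.*
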